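# Speed Limits for Lee–Seung-Type Algorithms for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative updates of Lee and Seung minimize separable auxiliary functions. We ask how much faster other separable auxiliary functions can be, even when chosen with knowledge of the solution, provided that no step would be improved by halving it. For both the squared error and the Kullback-Leibler divergence, we prove a lower bound on the number of steps that holds for every data matrix and every start of finite cost. With one factor fixed, the bound is tight on every instance. An explicit rule obtains a fraction $1-\epsilon$ of the best possible $t$-step decrease in $O(t/\epsilon^2)$ steps, with a large but absolute constant.

For the squared error and a fixed factor of full column rank, we also determine how fast the best sequence of diagonal quadratic auxiliary functions can halve the excess cost. In the ill-conditioned limit, its largest advantage in worst-case halving time over the best fixed rescaling lies between $\pi$ and $1.01\pi$.

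## 1 Introduction

Lee and Seung [1] derived two update rules for non-negative matrix factorization (NMF) by bounding the cost with an auxiliary function in which the variables separate. Many other separable bounds are available. One can change the weights in Jensen's inequality [2], use parabolas [3], update a single row at a time [4], or tune the diagonal matrix in the Euclidean bound [5]. This raises the question of how good the best choice is.

Previous analyses give the local convergence rate of a given auxiliary function [6], or compete with the best *fixed* diagonal rescaling of a smooth, strongly convex cost. The latter can be done within a factor $\sqrt{2r}$ in dimension $r$ [7], and asymptotically by online learning [8].

Here the benchmark is the best *sequence* of separable auxiliary functions, quadratic or not, chosen in hindsight for the given data and start. We require that the steps do not overshoot, in a sense defined below. We bound the speed of all such sequences, and give a rule that matches the bound when one factor is fixed. We know of no earlier characterization of this kind.

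## 2 Auxiliary function algorithms

NMF approximates a non-negative $n\times m$ matrix $V$ by $WH$, where $W\ge0$ is $n\times r$ and $H\geq 0$ is $r\times m$. The cost $F$ is either $\frac12\|V-WH\|^2$ or the divergence $D(V\|WH)$. With $W$ fixed, a column $h$ of $H$ has cost $F(h)=\sum_i f_i((Wh)_i)$, where

$$f_i(y)=\tfrac12(y-v_i)^2\qquad\text{or}\qquad f_i(y)=v_i\log\frac{v_i}{y}-v_i+y. \tag{1}$$

By stacking columns or rows, an update of either whole factor takes the same form. Starting points are assumed to have finite cost. For the divergence, terms with a factor $v_i=0$ are read as zero. Absolute values, positive and negative parts, maxima $\vee$ and minima $\wedge$ act entrywise.

> **Admissible steps** A step from $h$ to $x\ge0$ is *admissible* if:
>
> (a) there is a separable function $G(z)=\sum_aG_a(z_a)$ with $G(z)\ge F(z)$ for all $z\geq0$ and $G(x)\le G(h)=F(h)$;
>
> (b) $F(x)\le F\big(\frac{h+x}{2}\big)$.

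The $G_a$ may take the value $+\infty$, so coordinates can be frozen. They need not be smooth or convex, and may depend on anything. An *admissible sequence* of factorizations changes one factor per step, in any order.

An important family is indexed by vectors $u\ge0$. With $y=Wh$, let

$$G_u(x)=\sum_{ia}\frac{W_{ia}u_a}{(Wu)_i}\,f_i\Big(y_i+(Wu)_i\frac{x_a-h_a}{u_a}\Big). \tag{2}$$

Coordinates with $u_a=0$ are frozen, terms of zero weight are omitted, and rows with $(Wu)_i=0$ contribute $f_i(y_i)$. Jensen's inequality gives $G_u\ge F$ [2]. The choice $u=h$ yields both auxiliary functions of [1], and a coordinate vector yields exact coordinate descent. Lemma 1 below shows that minimizing any $G_u$, or any tangent separable quadratic bound, is admissible.

Some condition like (b) is needed.¹ Successive overrelaxation satisfies (a), and already in two variables it can be quadratically faster than our bounds allow [9]. Strongly overrelaxed updates [10] and momentum methods [11] are outside our scope. Note also that we count steps rather than arithmetic, so a sweep of coordinate descent is $r$ steps.

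## 3 Distance between factorizations

A factorization splits each entry $(WH)_{i\mu}$ into parts $W_{ia}H_{a\mu}$. We compare two factorizations by comparing their parts. Let

$$L_{i\mu}=\sum_a|W_{ia}H_{a\mu}-W'_{ia}H'_{a\mu}|,\qquad M_{i\mu}=\sum_a\max(W_{ia}H_{a\mu},W'_{ia}H'_{a\mu}).$$

For the squared error and the divergence respectively, define

$$d^2=\sum_{i\mu}L_{i\mu}^2\qquad\text{and}\qquad d^2=\sum_{i\mu}V_{i\mu}\Big(\frac{L_{i\mu}}{M_{i\mu}}\Big)^2. \tag{3}$$

Each $L_{i\mu}$ is an $\ell_1$ distance, and each $L_{i\mu}/M_{i\mu}$ is a weighted Jaccard distance, which is a metric on non-negative vectors [12]. Hence $d$ satisfies the triangle inequality. For fixed $W$ and columns $h,x$, we have $L=W|h-x|$ and $M=W(h\vee x)$.

Changes in different parts can cancel in the reconstruction, but they cannot cancel in $d$. When $W$ has full column rank, we measure the discrepancy by the *cancellation number*

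$$\chi(W)=\max_{x\ne0}\frac{\|W|x|\|^2}{\|Wx\|^2}. \tag{4}$$

For example, if $W^TW=I+c\mathbf 1\mathbf 1^T$ with $c\ge 0$ and $r$ even, then $\chi=1+cr$.

## 4 Speed limits

**Theorem 1** *For either cost, every admissible sequence satisfies*

$$d\big((W^0,H^0),(W^t,H^t)\big)^2\le 8t\,\big[F(W^0,H^0)-F(W^t,H^t)\big]. \tag{5}$$

Thus a large rearrangement of the parts that yields a small decrease in cost must take many steps. Estimates of this form are standard for gradient flows in metric spaces [13]. The point here is that one metric governs all admissible algorithms at once.

With one factor fixed, Eq. (5) is essentially the only obstruction. To show this we define the following *doubling rule*. Given the start $h^0$ and the current point $h$, it makes four runs, each with a sign $\sigma$ and a bound $c$:

| run $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma$ | $+$ | $-$ | $+$ | $-$ |
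| $c$ | $\infty$ | $h$ | $(h^0-h)_+$ | $(h-h^0)_+$ |

In each run, let

$$S(p)=\sigma\,p\cdot\nabla F(h+\sigma p) \tag{6}$$

be the slope of the cost at the end of the move $\sigma p$. Let $b_a$ minimize $S$ along the $a$th coordinate axis, subject to $0\le b_a\le c_a/8$. Set $k=1+\lfloor\log_2r\rfloor$ and $p=2^{-k}b$. Then apply the simultaneous update

$$p_a\leftarrow 2p_a\quad\text{for every $a$ with }(\partial_aS)(2p)<0 \tag{7}$$

a total of $k$ times. Run $j$ proposes the point $h+\sigma p$, with gain $\Gamma_j=F(h)-F(h+\sigma p)$.

Put $\Gamma=\max_j\Gamma_j$, $\tilde\Gamma=\max(\Gamma_3,\Gamma_4)$ and $\gamma=10^{-6}$. If $\tilde\Gamma\ge\gamma\Gamma$, the rule *retreats*, accepting the better of proposals 3 and 4. Otherwise it *advances*, accepting the best proposal.

A step uses $O(\log 2r)$ products with $W$ and $W^T$, and $4r$ scalar convex minimizations, which have a closed form for the squared error. Geometric growth of selected coordinates is borrowed from algorithms for positive linear programs [14]. The retreats resemble Wolfe's away steps [15].

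**Theorem 2** *For either cost and any fixed $W\geq0$ without zero columns, the steps of the doubling rule are admissible. There is an absolute constant $C$ such that, whenever $z\ge0$ and $t\geq1$ satisfy $d(h^0,z)^2\le8t[F(h^0)-F(z)]$, its iterates obey*

$$F(h^s)\le F(z)+C\sqrt{t/s}\;\big[F(h^0)-F(z)\big]\qquad\text{for all }s\ge1. \tag{8}$$

*In particular, this holds when $z$ is the result of any $t$ admissible steps from $h^0$.*

The constant does not depend on the dimensions, the data, the start or the conditioning.

The original multiplicative updates have no such guarantee, because they are slow to leave zero. Let $W$ have columns $(1,1)^T$ and $(1,0)^T$, and take $v=(\frac32,\frac12)^T$ and $h^0=(1,\eta)^T$. At $\eta=0$ this is a fixed point of both updates, although $\partial_2F=-\frac12$. As $\eta\to0$, their gain in any fixed number of steps vanishes, while the gain of a single coordinate step does not.

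## 5 Adaptive versus fixed rescaling

For the squared error we can obtain nearly exact constants. Let $W$ be fixed with full column rank, and write $A=W^TW$. A *rescaled step* minimizes

$$F(h)+\nabla F(h)\cdot(x-h)+\tfrac12(x-h)^TK(x-h) \tag{9}$$

over $x\ge0$, where $K$ is diagonal and $K\succeq A$. Coordinates may be frozen, in which case $K\succeq A$ is required only on the others. The function $G_u$ has this form, with

$$K(u)=\operatorname{diag}\big((Au)_a/u_a\big).$$

Lemma 2 of [1] shows that $K(u)\succeq A$ for every $u>0$.

Let $F^*$ be the minimum cost, and define

$$\rho_t=\sup_{v,\,h^0}\ \inf\ \sqrt{\frac{F(h^t)-F^*}{F(h^0)-F^*}}.$$

The supremum is over data and non-optimal starts, and the infimum is over all sequences of $t$ rescaled steps.

**Theorem 3** *For every $W\ge0$ of full column rank, with $\chi=\chi(W)$, and every $t\ge1$,*

$$\frac{\chi-t}{\chi+t}\le\rho_t\le\Big(\frac{\chi-1}{\chi+1}\Big)^{t-1}. \tag{10}$$

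The worst-case number of steps needed to halve the excess cost therefore lies between $(3-2\sqrt2)\chi\approx0.1716\chi$ and $\frac{\log2}{4}\chi+2\approx0.1733\chi+2$.

Now let $\kappa(W)$ be the least $\kappa$ such that $A\preceq K\preceq\kappa A$ for some diagonal $K$. Near a positive minimizer, a fixed $K$ multiplies the error by $I-K^{-1}A$. The best fixed rescaling thus has worst-case contraction factor $1-1/\kappa$ in the norm $\|W\cdot\|$. Its halving time is asymptotic to $\frac{\log2}{2}\kappa$.

**Theorem 4** *For every $W\ge0$ of full column rank,*

$$\chi(W)\le\kappa(W)\le\frac\pi2\,\chi(W), \tag{11}$$

*and $\kappa(W)$ is attained by $K(u)$ for some $u>0$. The constant $\pi/2$ cannot be lowered, even for positive $W$ with arbitrarily large $\chi$.*

As $\chi\to\infty$, the ratio of the fixed to the adaptive halving time lies asymptotically between $2\kappa/\chi$ and $2.02\kappa/\chi$. Its largest limiting value is therefore between $\pi$ and $1.01\pi$. This is all that arbitrary rescaled steps can gain over the matrix of Lee and Seung, once that matrix is evaluated at the right fixed vector.

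The same number controls the local problem when both factors move.

**Theorem 5** *Consider the squared error. Let $V=W^*H^*$, where both factors are positive and have rank $r<\min(n,m)$, and put $\chi=\max(\chi(W^*),\chi(H^{*T}))$. Let $R_t$ be the upper limit, as inexact starts $(W^0,H^0)$ tend to $(W^*,H^*)$, of the infimum of $\|V-W^tH^t\|/\|V-W^0H^0\|$ over admissible sequences. Then for $t\ge1$,*

$$R_t\ge\frac{\chi-4t}{\chi+4t},\qquad R_{2t}\le\sqrt2\,\Big(\frac{\chi-1}{\chi+1}\Big)^{t-1}. \tag{12}$$

So near every such factorization, the best admissible algorithm has worst-case halving time $\Theta(\chi)$.

## 6 Proofs of the bounds

Throughout, $y=Wh$. We will use the functions $\phi_i(\xi)=\xi f_i'(y_i+\xi)$, whose derivatives for the two costs are

$$\phi_i'(\xi)=y_i-v_i+2\xi\qquad\text{and}\qquad\phi_i'(\xi)=1-\frac{v_iy_i}{(y_i+\xi)^2}. \tag{13}$$

In both cases $\phi_i$ is convex, and $\delta\cdot\nabla F(h+\delta)=\sum_i\phi_i((W\delta)_i)$. If this slope is at most zero, the convex function $F$ is nonincreasing on the segment from $h$ to $h+\delta$, so (b) holds.

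**Lemma 1** *For either cost, minimizing $G_u$ over $x\ge0$ is admissible. So is minimizing any upper bound on $F$ of the form (9) with $K$ diagonal.*

**Proof:** Only (b) needs checking. Let $h+\delta$ minimize $G_u$. Write $\alpha_{ia}=W_{ia}u_a/(Wu)_i$ and $\xi_{ia}=(Wu)_i\delta_a/u_a$. At the minimizer, the slope of $G_u$ in the direction $\delta$ is $\sum_{ia}\alpha_{ia}\phi_i(\xi_{ia})\le0$. Since $\sum_a\alpha_{ia}\xi_{ia}=(W\delta)_i$, Jensen's inequality gives $\sum_i\phi_i((W\delta)_i)\le0$.

For Eq. (9), let $g=\nabla F(h)$. Optimality gives $\delta^TK\delta\le-g\cdot\delta$. Therefore $F(h+\delta)\le F(h)+\frac12g\cdot\delta\le F(h+\delta/2)$. ∎

**Lemma 2** *An admissible step from $h$ to $x$ with gain $\Delta=F(h)-F(x)$ satisfies $d(h,x)^2\le8\Delta$.*

**Proof:** Separability gives $G(h\vee x)+G(h\wedge x)=G(h)+G(x)\le2F(h)$. Since $G\geq F$, this and (b) respectively yield

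$$I_1:=F(h\vee x)+F(h\wedge x)-F(h)-F(x)\le\Delta,$$

$$I_2:=F(h)+F(x)-2F\big(\tfrac{h+x}2\big)\le\Delta.$$

Let $P=W(x-h)_+$ and $Q=W(h-x)_+$, so that $L=P+Q$. For the squared error, $I_1=P\cdot Q$ and $I_2=\frac14\|P-Q\|^2$.

For the divergence, put $y'=Wx$. Then $y=M-P$, $y'=M-Q$ and $W(h\wedge x)=M-P-Q$. Hence

$$I_1=-\sum_iv_i\log\Big(1-\frac{P_iQ_i}{y_iy_i'}\Big)\ge\sum_iv_i\frac{P_iQ_i}{M_i^2},$$

$$I_2=-\sum_iv_i\log\Big(1-\frac{(P_i-Q_i)^2}{(y_i+y_i')^2}\Big)\ge\sum_iv_i\frac{(P_i-Q_i)^2}{4M_i^2}.$$

In both cases $d^2\le4I_1+4I_2\le8\Delta$. ∎

**Proof of Theorem 1:** Let the steps have lengths $d_\ell$ and gains $\Delta_\ell$. Lemma 2 and the Cauchy-Schwarz inequality give

$$\sum_{\ell<t}d_\ell\le\Big(8t\sum_{\ell<t}\Delta_\ell\Big)^{1/2}. \tag{14}$$

The triangle inequality completes the proof. ∎

We next show that each run of the doubling rule supplies both a step and a bound on all moves of the same sign.

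**Lemma 3** *Let run $j$ end at $p$, and put $x=h+\sigma p$. The step to $x$ is admissible, and*

$$B_j:=F(h)-F(x)-\nabla F(x)\cdot(h-x)\le\Gamma_j, \tag{15}$$

$$(\nabla S)(2p)\cdot\delta\ge-16\Gamma_j\qquad\text{for all }0\le\delta\le c. \tag{16}$$

**Proof:** The function $S(p)=\sum_i\phi_i(\sigma(Wp)_i)$ is convex, with $S(0)=0$. Because $W\ge0$, each of its partial derivatives is nondecreasing in every coordinate. The initial vector $p^{\rm in}=2^{-k}b$ is a convex combination of $0$ and the $r$ axis minimizers, so $S(p^{\rm in})\le0$.

Let $\nu=(-(\nabla S)(2p))_+$, and consider a round that takes $q$ to $q'$. Since $q\le q'\le2q\le2p$,

$$S(q')-S(q)\le(\nabla S)(q')\cdot(q'-q)\le(\nabla S)(2q)\cdot(q'-q)\le-\nu\cdot(q'-q).$$

The last inequality holds because, for a doubled coordinate, $(\partial_aS)(2q)$ is negative and at most $(\partial_aS)(2p)$. Summing over rounds gives $S(p)\le-\nu\cdot(p-p^{\rm in})$.

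If $\nu_a>0$, then coordinate $a$ was doubled in every round, so $p_a=b_a\ge2p_a^{\rm in}$. Also $\partial_aS$ is negative at the $a$th axis minimizer, which forces $b_a=c_a/8<\infty$. Consequently $S(p)\le-\frac12\nu\cdot p\le0$, and $\nu\cdot\delta\le8\nu\cdot p\le-16S(p)$.

Now $\Gamma_j=B_j-S(p)$ with $B_j\ge0$, which proves (15) and (16). Condition (b) follows from $S(p)\le0$. Condition (a) follows from $G_p(x)=F(x)\le F(h)$. ∎

**Lemma 4** *There is an absolute constant $C_0$ such that, for every $z\ge0$ of finite cost,*

$$F(h)-F(z)\le C_0\Gamma+72\sqrt\Gamma\,d(h^0,z)+72\sqrt{\tilde\Gamma}\,d(h^0,h). \tag{17}$$

**Proof:** Let $\bar h$ be the entrywise median of $h$, $h^0$ and $z$, and set

$$\delta^1=(z-\bar h)_+,\quad\delta^2=(\bar h-z)_+,\quad\delta^3=(\bar h-h)_+,\quad\delta^4=(h-\bar h)_+.$$

The median lies between any two of the three points. Therefore $\delta^1+\delta^3=(z-h)_+\le z$ and $\delta^2+\delta^4=(h-z)_+\le h$, and each $\delta^j$ obeys the bound $c$ of run $j$.

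Associate the pair $(h^0,z)$ with $j=1,2$, and the pair $(h^0,h)$ with $j=3,4$. Let $d_j$ be the distance between the members of pair $j$. Then $\delta^j$ is entrywise at most their absolute difference.

Write $Y^j=Wp^j$ for the output of run $j$, and $\lambda^j_i=|\phi_i'(2\sigma_jY^j_i)-\phi_i'(0)|$. The gradient in Eq. (16) equals $\sigma_j\nabla F(h)+W^T\lambda^j$. Summing Eq. (16) over the four runs, and using $\sum_j\sigma_j\delta^j=z-h$, we obtain

$$F(h)-F(z)\le64\Gamma+\sum_i\Big[\sum_j\lambda_i^j(W\delta^j)_i-E_i\Big], \tag{18}$$

where $E_i=f_i((Wz)_i)-f_i(y_i)-f_i'(y_i)((Wz)_i-y_i)\ge0$.

For the squared error, $\lambda^j=4Y^j$, $\|Y^j\|^2=2B_j\le2\Gamma_j$ and $\|W\delta^j\|\le d_j$. This gives Eq. (17).

For the divergence, rows with $v_i=0$ contribute nothing. For the others, write $\lambda_i^j=v_i\tau_i^j/y_i$ and $B_j=\sum_iv_i\beta_i^j$. In terms of $w=Y_i^j/y_i$, a run with $\sigma=+$ has

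$$\tau=1-\frac1{(1+2w)^2}\le\frac{4w}{1+w},\qquad\beta=\log(1+w)-\frac w{1+w}\ge\frac12\Big(\frac w{1+w}\Big)^2.$$

A run with $\sigma=-$ has $w\le\frac18$, and

$$\tau=\frac1{(1-2w)^2}-1\le\frac{56}9w,\qquad\beta=\log(1-w)+\frac w{1-w}\ge\frac{w^2}2.$$

In either case $\tau^2\le80\beta$. We split the rows according to $X=(Wz)_i/y_i$.

*Rows with $X\le2$.* Let $L_i,M_i$ refer to pair $j$. One member of the pair has reconstruction at most $2y_i$ in this row, so $M_i\le2y_i+L_i$. Thus

$$\frac{(W\delta^j)_i}{y_i}\le\min\Big(2,\frac{L_i}{y_i}\Big)\le\frac{4L_i}{2y_i+L_i}\le\frac{4L_i}{M_i}.$$

Dropping $E_i$ and applying Cauchy-Schwarz, run $j$ contributes at most $4\sqrt{80B_j}\,d_j\le36\sqrt{\Gamma_j}\,d_j$ over these rows.

*Rows with $X>2$.* Let $\tau^+=\max(\tau_i^1,\tau_i^3)$ and $\tau^-=\max(\tau_i^2,\tau_i^4)$, both less than one. Since $E_i=v_i(X-1-\log X)$, the bracket in Eq. (18) is at most $v_i$ times

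$$\tau^-+1+\log X-(1-\tau^+)X. \tag{19}$$

If $\tau^+,\tau^-\le\frac1{10}$, this is negative, since $1.1+\log X-0.9X$ is negative at $X=2$ and decreases thereafter. Otherwise $\beta_i:=\sum_j\beta_i^j\ge1/8000$. Maximizing over $X$ then bounds Eq. (19) by

$$\tau^--\log(1-\tau^+)\le1+4\log(1+w)\le5+4\beta_i\le40004\,\beta_i,$$

where $w$ belongs to the run attaining $\tau^+$. As $\sum_iv_i\beta_i\le4\Gamma$, these rows contribute at most an absolute multiple of $\Gamma$. ∎

The last stage adapts the analysis of greedy approximation in [16].

**Proof of Theorem 2:** Admissibility was shown in Lemma 3. Let $\Delta=F(h^0)-F(z)$, $e_\ell=F(h^\ell)-F(z)$ and $\Delta_\ell=e_\ell-e_{\ell+1}$. We may assume $e_s>0$. At each step $\ell<s$ we then have $\gamma\Gamma\le\Delta_\ell\le\Delta$.

Choose an absolute constant $C_1$ so that $D_0=C_1\sqrt{t\Delta}$ satisfies

$$C_0\sqrt{\Delta/\gamma}+72\sqrt{8t\Delta}\le28\sqrt\gamma\,D_0.$$

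Set $D_{\ell+1}=D_\ell+\sqrt{8\Delta_\ell}$ after an advance, and $D_{\ell+1}=D_\ell$ after a retreat.

A retreat moves coordinates toward $h^0$ without passing it. It therefore increases neither $L=W|h-h^0|$ nor $L/M=1-W(h\wedge h^0)/W(h\vee h^0)$. Together with Lemma 2, this shows that $d(h^0,h^\ell)\le D_\ell$. Lemma 4 now gives

$$e_\ell\le\Big(28\sqrt{\gamma\Gamma}+72\sqrt{\tilde\Gamma}\Big)D_\ell\le\begin{cases}100\sqrt{\Delta_\ell}\,D_\ell&\text{at a retreat,}\\100\sqrt{\gamma\Delta_\ell}\,D_\ell&\text{at an advance.}\end{cases} \tag{20}$$

Since $100\sqrt{8\gamma}\le\frac12$, an advance satisfies

$$\frac{D_{\ell+1}}{D_\ell}\le1+\frac{\Delta_\ell}{2e_\ell}\le\sqrt{\frac{e_\ell}{e_{\ell+1}}}.$$

So $D_\ell^2e_\ell$ never increases, and is at most $C_1^2t\Delta^2$. By Eq. (20), every step has $\Delta_\ell\ge e_\ell^3/(10^4C_1^2t\Delta^2)$. Hence

$$e_{\ell+1}^{-2}-e_\ell^{-2}\ge\frac{2\Delta_\ell}{e_\ell^3}\ge\frac2{10^4C_1^2t\Delta^2}.$$

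Summing over $\ell<s$ proves Eq. (8) with $C=100C_1$. The final assertion follows from Theorem 1. ∎

We now turn to the results of Section 5. Write $N(x)=\|W|x|\|$, which is a norm because $W$ is non-negative and has full column rank.

**Proof of Theorem 3:** A rescaled step $\delta$ satisfies $\delta^TK\delta\le-\nabla F(h)\cdot\delta$. Its gain is therefore at least

$$\delta^TK\delta-\tfrac12\delta^TA\delta\ge\tfrac12|\delta|^TK|\delta|\ge\tfrac12N(\delta)^2.$$

So Eq. (14) holds with $2$ in place of $8$.

Choose $x$ with $\|Wx\|=1$ and $N(x)=\sqrt\chi$. Take any $h^*>|x|$, and set $v=Wh^*$ and $h^0=h^*+x$. If $\rho=\|W(h^t-h^*)\|$, then

$$\sqrt\chi\,(1-\rho)\le N(x)-N(h^t-h^*)\le N(h^t-h^0)\le\sqrt{t(1-\rho^2)}. \tag{21}$$

This gives $\rho\ge(\chi-t)/(\chi+t)$.

For the upper bound, minimize $F$ alternately over $\{x\ge h\}$ and over $\{0\le x\le h\}$. Each such move $\delta$ is a rescaled step, with $K=K(|\delta|)$ and the unmoved coordinates frozen. Indeed, $K\delta=A\delta$ on the support of $\delta$. There the gradient of Eq. (9) at $h+\delta$ equals that of $F$, which vanishes at positive coordinates and is non-negative at zero coordinates.

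Now let $h^*$ be the minimizer for arbitrary data. Put $x=h-h^*$, $e=F(h)-F^*$ and $\eta=1-(\frac{\chi-1}{\chi+1})^2$. If $x_+$ and $x_-$ are both nonzero, apply Eq. (4) to $x_+/\|Wx_+\|-x_-/\|Wx_-\|$. It shows that the cosine of the angle between $Wx_+$ and $Wx_-$ lies in $[0,\frac{\chi-1}{\chi+1}]$. It follows that

$$\eta\|Wx_\pm\|^2\le\|Wx\|^2,$$

and this is also true if $x_+$ or $x_-$ vanishes. Moreover, $g=\nabla F(h)$ satisfies $g\cdot x=e+\frac12\|Wx\|^2$.

After an upward move, $g\ge0$, so $g\cdot x_+\ge g\cdot x$. The feasible downward move $-\eta x_+$ then gains at least

$$\eta\big(e+\tfrac12\|Wx\|^2\big)-\tfrac12\eta^2\|Wx_+\|^2\ge\eta e.$$

After a downward move, $g_a\le0$ wherever $h_a>0$, so $-g\cdot x_-\ge g\cdot x$. The upward move $\eta x_-$ likewise gains at least $\eta e$. Thus every step after the first multiplies $e$ by at most $1-\eta$. ∎

The constant $\pi/2$ arises from the Gaussian argument behind the little Grothendieck inequality [17].

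**Proof of Theorem 4:** If $A\preceq K\preceq\kappa A$, then $|x|^TA|x|\le x^TKx\le\kappa x^TAx$. Hence $\chi\le\kappa$.

Let $K$ range over diagonal matrices with $K\succeq A$, and let $X$ range over the compact convex set $\{X\succeq0:\operatorname{tr}AX=1\}$. The minimax theorem gives

$$\kappa=\inf_K\max_X\operatorname{tr}KX=\max_X\inf_K\operatorname{tr}KX.$$

Given $X$, set $u_a=\sqrt{X_{aa}}$. For $\epsilon>0$ we have $\operatorname{tr}(K(u+\epsilon\mathbf 1)X)\le\|W(u+\epsilon\mathbf 1)\|^2$. If $\xi$ is a centered Gaussian vector with covariance $X$, then $u=\sqrt{\pi/2}\;\mathbb E|\xi|$. Letting $\epsilon\to0$,

$$\inf_K\operatorname{tr}KX\le\|Wu\|^2\le\frac\pi2\,\mathbb E\|W|\xi|\|^2\le\frac\pi2\chi\,\mathbb E\|W\xi\|^2=\frac\pi2\chi.$$

An optimal $K$ exists by compactness. The symmetric non-negative matrix $A$ is, up to permutation, a direct sum of irreducible blocks. On each block, the Perron-Frobenius theorem gives a positive eigenvector $u$ of $K^{-1}A$, with eigenvalue at most one. Joining these vectors gives $A\preceq K(u)\preceq K$, so $K(u)$ is also optimal.

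To prove sharpness, fix $\omega>\sqrt{2/\pi}$. If $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $\|\xi\|=1$, then $\sqrt k\,\mathbb E|\theta\cdot\xi|\to\sqrt{2/\pi}$ as $k\to\infty$. For large $k$, a sufficiently fine discretization of the sphere therefore gives unit vectors $\theta_1,\dots,\theta_r$ with

$$\frac1r\sum_a|\theta_a\cdot\xi|\le\frac{\omega\|\xi\|}{\sqrt k}\qquad\text{for all }\xi.$$

The approximation is uniform over unit vectors $\xi$ because the averages are 1-Lipschitz.

Replace the list by all of its images under signed coordinate permutations. This preserves the bound, and ensures that $\sum_a\theta_a=0$ and $\sum_a\theta_a\theta_a^T=\frac rkI$. Then $\Pi_{ab}=\frac kr\theta_a\cdot\theta_b$ is an orthogonal projection of rank $k$. It has constant diagonal $k/r$, and satisfies $\Pi\mathbf 1=0$ and $\|\Pi x\|_1\le\omega\sqrt r\,\|\Pi x\|$.

With $J=\mathbf 1\mathbf 1^T/r$, define

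$$W=J+\eta(I-J-\Pi)+\eta^2\Pi. \tag{22}$$

For small $\eta>0$ this matrix is positive and invertible, and

$$\|W|x|\|\le\frac{\|x\|_1}{\sqrt r}+\eta\|x\|\le\omega\|\Pi x\|+\|(I-\Pi)x\|+\eta\|x\|\le\frac{\omega+2\eta}{\eta^2}\|Wx\|.$$

On the other hand, $A\preceq K\preceq\kappa A$ implies $\operatorname{tr}K\ge\mathbf 1^TA\mathbf 1=r$, and so

$$k\le\operatorname{tr}K\Pi\le\kappa\operatorname{tr}A\Pi=\kappa\eta^4k.$$

Thus $\kappa\ge\eta^{-4}$ and $\kappa/\chi\ge(\omega+2\eta)^{-2}$, which can be made arbitrarily close to $\pi/2$. By Eq. (11), $\chi\to\infty$ as $\eta\to0$. ∎

**Proof of Theorem 5:** For the lower bound, we may assume by symmetry that $\chi=\chi(W^*)$. Let $x$ attain Eq. (4) for $W^*$, with $\|W^*x\|=1$, and let $q$ be a unit vector with $H^*q=0$. Start from $W^0=W^*$ and $H^0=H^*+\epsilon xq^T$, whose error is $\epsilon$.

By Lemma 2, every step has length at most $2\epsilon$. Since the factors are positive, induction shows that the first $t$ iterates are within $O(\epsilon)$ of $(W^*,H^*)$, uniformly over admissible sequences.

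Put $x^\ell=H^\ell q/\epsilon$ and $\rho=\|V-W^tH^t\|/\epsilon$. Since $Vq=0$, we have $\|W^*x^t\|\le\rho+o(1)$. A step in $W$ leaves $x^\ell$ unchanged, and a step $\delta H$ satisfies $\|W|\delta H\,q|\|\le\|W|\delta H|\|$. With $N$ defined by $W^*$, Eq. (14) therefore gives

$$\sqrt\chi\,(1-\rho)-o(1)\le N(x^t-x^0)\le\sqrt{4t(1-\rho^2)}+o(1).$$

Letting $\epsilon\to0$ proves the first inequality.

For the upper bound, let $E=\|V-W^0H^0\|$ and $\theta=(\frac{\chi-1}{\chi+1})^{t-1}$. Note that the cancellation number is continuous at matrices of full column rank. With $\dagger$ denoting the pseudoinverse, define

$$H'=(W^0)^\dagger V,\qquad W'=W^*\big((W^0)^\dagger W^*\big)^{-1}.$$

These tend to $H^*$ and $W^*$, so they are eventually positive. Also $H'$ is optimal for $W^0$, and $W'H'=V$.

Apply $t$ steps from the proof of Theorem 3 to all columns of $H$. Then $\|W^0(H^t-H')\|\le(\theta+o(1))E$, and hence $\|V-W'H^t\|\le(\theta+o(1))E$. Next apply $t$ such steps to the rows of $W$. Both the optimal squared error for $H^t$ and the remaining excess over it are at most $(\theta^2+o(1))E^2$. Adding them proves the second inequality. ∎

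## 7 Discussion

For both costs, the speed of admissible algorithms is limited by how far the parts of the factorization must move. With one factor fixed, the doubling rule attains this limit in the sense of Theorem 2. It uses only the auxiliary functions of Lee and Seung, with the vector $h$ in their weights replaced by a computed direction. Further tuning of separable bounds can therefore save at most a constant factor in the number of admissible steps, for any fixed fraction of the decrease.

The constant in Theorem 2 is very large, and we make no claim about the practical speed of the rule. When both factors move, the lower bound remains global, but our matching upper bound is local and covers only the squared error. We do not know whether a matching local bound holds for the divergence, or whether the logarithmic cost of a step can be reduced.

## Footnotes

¹ Condition (b) can be weakened to $F(h)-F(x)\ge\vartheta\,[F(h)-F(\frac{h+x}2)]$ with $0<\vartheta\le1$. This covers steps satisfying (a) and an Armijo condition with constant $\vartheta/2$. In Lemma 2 we then have $I_2\le(2/\vartheta-1)\Delta$, so Theorem 1 holds with $8/\vartheta$ in place of $8$.
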